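\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Convergence Proof for Distributed Zeroth-order Interval Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Zeng, Zhao and Hong that their distributed zeroth-order algorithm converges almost surely to a Pareto optimal solution of a convex interval optimization problem. We first bound the disagreement between agents on every sample path. A single inequality then gives both convergence and the rate in expectation, for a wider range of step-sizes. The only probabilistic theorem used is the convergence of $L^2$-bounded martingales. The original regularity hypothesis has two readings. We prove the theorem under the stronger reading in every dimension, and under the weaker one in dimension one. Finally, an example shows that under the weaker reading the statement is false in every higher dimension.
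\end{abstract}

\begin{IEEEkeywords}
distributed interval optimization, random differences, almost sure convergence, time-varying network, counterexample.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, agents minimize a sum of private objectives by alternating local descent steps with averaging over a network. Projected subgradient methods of this kind were analyzed in \cite{NOP} and, with stochastic errors, in \cite{RNV}. When only function values are available, the subgradient can be replaced by a difference quotient in a random direction \cite{Spall,CDP,FKM}. Random differences with independent coordinates have also been proposed for non-differentiable objectives \cite{HFM,WZHZ}.

Wang, Zeng, Zhao and Hong \cite{WZZH} applied these ideas to objectives whose values are intervals. Their agents agree on a weight for the two endpoints while minimizing the weighted objective. The main theorem of \cite{WZZH} asserts that all agents converge almost surely to one optimal point. Its proof follows \cite{RNV}, which is the closest earlier analysis. It uses a geometric estimate for transition matrices, a lemma on convolutions, consensus in $L^1$, Fatou's lemma, Lebourg's mean value theorem, a summability theorem quoted from \cite{RNV}, and two applications of the Robbins--Siegmund theorem.

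The purpose of this paper is to prove the theorem without these tools, and to settle what its regularity hypothesis has to mean. The contributions are the following.
\begin{itemize}
\item[(a)] We give a short, self-contained proof. The random differences are bounded, so one deterministic induction gives consensus of the states and the weights together. The noise is then collected in two series that do not depend on the comparison point, a device used for centralized proximal gradient methods by Atchad\'e, Fort and Moulines \cite[Theorem 2]{AFM}. The rest of the argument takes place on a fixed sample path.
\item[(b)] The same inequality gives the rate $O(T^{-\epsilon})$ of \cite{WZZH}. Both results hold for step-size exponents $\epsilon<1/2$, instead of $\epsilon<1/4$.
\item[(c)] The subgradients in \cite{WZZH} are assumed to be ``almost everywhere locally Lipschitz continuous''. We cover the reading on which the proof in \cite{WZZH} relies, and we also allow non-smooth separable terms such as $\ell_1$ penalties. If the phrase admits arbitrary piecewise linear functions, as the emphasis of \cite{WZZH} on non-smooth problems suggests, then the theorem cannot be proved: we give a counterexample in every dimension $p\ge2$.
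\end{itemize}

Section \ref{s2} lists the standard facts that we need, and Section \ref{s3} states the problem, the hypotheses and the algorithm. Section \ref{s4} proves convergence and the rate. Section \ref{s5} contains the counterexample, which is not used in the proof, and Section \ref{s6} concludes.

\section{Mathematical preliminaries}\label{s2}

\subsection{Convex analysis}
We write $\|\cdot\|$ for the Euclidean norm and $x^{(q)}$ for the $q$-th coordinate of $x\in\R^p$. A convex function $\R^p\to\R$ is Lipschitz on bounded sets. The projection $P_X$ onto a non-empty closed convex set $X$ satisfies
\begin{equation}\label{proj}
\|P_X(y)-z\|\le\|y-z\|,\qquad y\in\R^p,\ z\in X.
\end{equation}
Both facts can be found in \cite{HL}.

\subsection{Probability theory}
\begin{lemma}[\cite{Durrett}]\label{mart}
Let $(\F_k)$ be a filtration, and let $Y_k$ be $\F_{k+1}$-measurable random vectors with $\E[Y_k\mid\F_k]=0$ and $\sum_k\E\|Y_k\|^2<\infty$. Then $\sum_kY_k$ converges almost surely.
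\end{lemma}

\subsection{Interval optimization}
Let $G(x)=[L(x),R(x)]$ be an interval-valued function. A point $x^*\in X$ is \emph{Pareto optimal} for $G$ on $X$ if no $x\in X$ has $L(x)\le L(x^*)$ and $R(x)\le R(x^*)$ with one inequality strict. For $0<\lambda<1$, such an $x$ would have a strictly smaller value of $\lambda L+(1-\lambda)R$. Hence every minimizer of this function on $X$ is Pareto optimal.

\section{Formulation and Algorithm}\label{s3}

Agent $i\in\{1,\dots,n\}$ holds a function $G_i=[L_i,R_i]$ on $\R^p$. The agents seek a Pareto optimal point of $\sum_iG_i=[\sum_iL_i,\sum_iR_i]$ on a common set $X$. For $\lambda\in[0,1]$, put
\[
f_i(x,\lambda)=\lambda L_i(x)+(1-\lambda)R_i(x).
\]

\begin{assumption}\label{A1}\leavevmode
\begin{itemize}
\item[(a)] The functions $L_i,R_i:\R^p\to\R$ are convex.
\item[(b)] The set $X$ is non-empty, compact and convex.
\item[(c)] Each $L_i$ and $R_i$ is a finite sum of convex functions, each of which has a locally Lipschitz gradient or depends on only one coordinate.
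\end{itemize}
\end{assumption}

\begin{remark}\label{readings}
Part (c) replaces Assumption 1(c) of \cite{WZZH}, quoted in the introduction. For an endpoint function $h$, that phrase can mean either of the following.
\begin{itemize}
\item[(S)] There is a null set $Z$ such that \emph{every} point has an open neighborhood $U$ for which $\partial h$ is single-valued and Lipschitz on $U\setminus Z$.
\item[(W)] \emph{Almost every} point has a neighborhood on which $\partial h$ is single-valued and Lipschitz.
\end{itemize}
The bias estimate in the proof of \cite[Lemma 11]{WZZH} uses a uniform Lipschitz constant, which (S) provides and (W) does not.

Reading (S) implies our part (c). Indeed, extend the subgradient from $U\setminus Z$ to a Lipschitz map $g$ on $U$. By continuity, $g(x)\in\partial h(x)$ throughout $U$, so
\[
0\le h(y)-h(x)-\langle g(x),y-x\rangle\le\langle g(y)-g(x),y-x\rangle=O(\|y-x\|^2),
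\]
and $g=\nabla h$ on $U$. For $p=1$, part (c) holds for every convex function, so (W) is covered as well. The only remaining case is (W) with $p\ge2$, which is refuted in Section \ref{s5}.
\end{remark}

At time $k$, the agents communicate along a deterministic set $\mathcal E(k)$ of directed edges, with non-negative weights $W(k)=[w_{ij}(k)]$. The network hypothesis is that of \cite{WZZH}.

\begin{assumption}\label{A2}
There are $\eta\in(0,1)$ and an integer $\kappa\ge1$ such that, for all $k$:
\begin{itemize}
\item[(a)] $w_{ij}(k)\ge\eta$ whenever $i=j$ or $(j,i)\in\mathcal E(k)$;
\item[(b)] every row and every column of $W(k)$ sums to $1$;
\item[(c)] every pair $(j,i)$ belongs to one of $\mathcal E(k),\dots,\mathcal E(k+\kappa-1)$.
\end{itemize}
\end{assumption}

Algorithm \ref{alg} is the method of \cite{WZZH}.\footnote{We start at $k=1$, where the step-sizes are defined. The weight update is printed in \cite{WZZH} with $\lambda_i(k)$ on the right, but it is analyzed there in the form \eqref{lam}.} It uses random vectors $\Delta_i(k)\in\R^p$, and $\Delta^-$ denotes the vector with coordinates $1/\Delta^{(q)}$.

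\begin{algorithm}[h]
\caption{Distributed projected descent with random differences}\label{alg}
Fix $x_i(1)\in X$ and $\lambda_i(1)\in[0,1]$. For $k=1,2,\dots$, agent $i$ computes
\begin{align}
\xi_i(k)&=\textstyle\sum_jw_{ij}(k)x_j(k),\notag\\
y_i^\pm(k)&=f_i\big(\xi_i(k)\pm c(k)\Delta_i(k),\lambda_i(k)\big),\notag\\
d_i(k)&=\frac{y_i^+(k)-y_i^-(k)}{2c(k)}\,\Delta_i^-(k),\label{diff}\\
x_i(k+1)&=P_X\big(\xi_i(k)-\iota(k)d_i(k)\big),\notag\\
\lambda_i(k+1)&=\textstyle\sum_jw_{ij}(k)\lambda_j(k).\label{lam}
\end{align}
\end{algorithm}

\begin{condition}\label{C1}\leavevmode
\begin{itemize}
\item[(a)] The variables $\Delta_i^{(q)}(k)$ are mutually independent, with
\[
|\Delta_i^{(q)}(k)|\le M_1,\qquad|1/\Delta_i^{(q)}(k)|\le M_2,\qquad\E[1/\Delta_i^{(q)}(k)]=0.
\]
\item[(b)] $\iota(k)=k^{\epsilon-1}$ and $c(k)=k^{-\delta}$, where $0\le\epsilon<\frac12$ and $\delta>\epsilon$.
\end{itemize}
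\end{condition}

This includes the range $0\le\epsilon<\frac14$, $\epsilon<\delta<\frac12-\epsilon$ of \cite{WZZH}, and it gives
\begin{equation}\label{steps}
\sum_k\iota(k)=\infty,\qquad\sum_k\iota(k)\big(\iota(k)+c(k)\big)<\infty.
\end{equation}
Let $\F_k$ be generated by the perturbations before time $k$. Put $g_i(k)=\E[d_i(k)\mid\F_k]$, computed by integrating \eqref{diff} over $\Delta_i(k)$.

\section{Main results}\label{s4}

We prove convergence first and the rate afterwards. Assumptions \ref{A1}--\ref{A2} and Condition \ref{C1} hold throughout this section. Define
\[
\lambda^*=\frac1n\sum_i\lambda_i(1),\qquad F(x)=\sum_if_i(x,\lambda^*),\qquad F^*=\min_XF.
\]
The letter $C$ denotes a constant that may change from line to line. It never depends on the time, the agent, the sample path or the comparison point $z\in X$.

\subsection{Convergence}

\begin{theorem}\label{T1}
The iterates of Algorithm \ref{alg} have the following properties.
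\begin{itemize}
\item[(a)] $\lambda_i(k)\to\lambda^*$ for every $i$.
\item[(b)] Almost surely, there is a minimizer $x^*$ of $F$ on $X$ such that $x_i(k)\to x^*$ for every $i$.
\end{itemize}
In particular, $x^*$ is Pareto optimal when the initial weights lie in $(0,1)$.
\end{theorem}

The proof needs two lemmas, both proved in the appendices. The first says that all agents stay within a constant multiple of the step-size from agent $1$. The second says that $g_i(k)$ is a subgradient up to an error of order $c(k)$.

\begin{lemma}\label{cons}
On every sample path, $\|d_i(k)\|\le C$ and
\[
\|x_i(k)-x_1(k)\|+\|\xi_i(k)-x_1(k)\|+|\lambda_i(k)-\lambda^*|\le C\iota(k).
\]
\end{lemma}

\begin{lemma}\label{cross}
On every sample path and for all $z\in X$,
\[
\langle g_i(k),\xi_i(k)-z\rangle\ge f_i\big(\xi_i(k),\lambda_i(k)\big)-f_i\big(z,\lambda_i(k)\big)-Cc(k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
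Part (a) is contained in Lemma \ref{cons}. For (b), let $z\in X$ and put
\[
V_k(z)=\sum_i\|x_i(k)-z\|^2,\qquad e(k)=\sum_i\big(d_i(k)-g_i(k)\big).
\]
Convexity of the squared norm and double stochasticity give $\sum_i\|\xi_i(k)-z\|^2\le V_k(z)$. Hence, by \eqref{proj},
\[
V_{k+1}(z)\le V_k(z)-2\iota(k)\sum_i\langle d_i(k),\xi_i(k)-z\rangle+C\iota(k)^2.
\]
Write $d_i=g_i+(d_i-g_i)$ and apply Lemma \ref{cross} to the first part. Then replace $\xi_i(k)$ by $x_1(k)$ and $\lambda_i(k)$ by $\lambda^*$. By Lemma \ref{cons} this costs at most $C\iota(k)^2$, since $f_i$ is Lipschitz on $X\times[0,1]$ and $d_i-g_i$ is bounded. We obtain
\begin{equation}\label{key}
V_{k+1}(z)+2\iota(k)\big[F(x_1(k))-F(z)\big]\le V_k(z)+r_k(z),
\end{equation}
where
\[
r_k(z)=C\iota(k)\big(\iota(k)+c(k)\big)-2\iota(k)\langle e(k),x_1(k)-z\rangle.
\]

The vectors $e(k)$ and $x_1(k)$ are bounded, $x_1(k)$ is $\F_k$-measurable, and $\E[e(k)\mid\F_k]=0$. By Lemma \ref{mart} and \eqref{steps}, the two series
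\[
\sum_k\iota(k)e(k),\qquad\sum_k\iota(k)\langle e(k),x_1(k)\rangle
\]
converge almost surely. Fix a sample path on which they do. On this path, $\sum_kr_k(z)$ converges for \emph{every} $z\in X$.

Summing \eqref{key} with $z$ a minimizer shows that the non-negative terms $\iota(k)[F(x_1(k))-F^*]$ have a finite sum. Since $\sum_k\iota(k)=\infty$ and $X$ is compact, some subsequence $x_1(k_m)$ converges to a minimizer $x^*$. By Lemma \ref{cons}, $V_{k_m}(x^*)\to0$. Now sum \eqref{key} from $k_m$ onwards with $z=x^*$:
\[
\limsup_{k\to\infty}V_k(x^*)\le V_{k_m}(x^*)+\sum_{k\ge k_m}r_k(x^*).
\]
The right-hand side tends to $0$ as $m\to\infty$. Thus $x_i(k)\to x^*$ for all $i$.
\end{proof}

\begin{remark}
Inequality \eqref{key} is a form of the basic relation in \cite{NOP} and \cite[Lemma 4.2]{RNV}. We do not take conditional expectations in it, so we may substitute a point $x^*$ that depends on the sample path. Such dependence does occur. Take $n=1$, $X=[-1,1]^2$, $L_1=R_1=\frac12(x^{(1)})^2$, $x_1(1)=(1,0)$, and perturbations uniform on $\{\pm1\}$. The first step leads to $(0,1)$ or $(0,-1)$ with equal probability, and the iterate stays there.
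\end{remark}

\subsection{Convergence rate}

The performance measure of \cite{WZZH} is
\[
R(T)=\frac1T\sum_{k=1}^T\E\Big[\sum_if_i\big(x_i(k),\lambda_i(k)\big)-F^*\Big].
\]

\begin{theorem}\label{T2}
For all $T\ge1$, $|R(T)|\le CT^{-\epsilon}$.
\end{theorem}

\begin{proof}
Fix a deterministic minimizer $z$, and put $v_k=\E V_k(z)\in[0,C]$. Both $\iota(k)$ and $c(k)$ are at most $k^{-\epsilon}$, so the expectation of \eqref{key} gives
\[
0\le\E F(x_1(k))-F^*\le\frac{v_k-v_{k+1}}{2\iota(k)}+Ck^{-\epsilon}.
\]
As $1/\iota(k)$ increases, summation by parts bounds $\sum_{k\le T}(v_k-v_{k+1})/\iota(k)$ by $C/\iota(T)=CT^{1-\epsilon}$. Also $\sum_{k\le T}k^{-\epsilon}\le2T^{1-\epsilon}$. Finally, by Lemma \ref{cons}, $\sum_if_i(x_i(k),\lambda_i(k))$ differs from $F(x_1(k))$ by at most $Ck^{-\epsilon}$. Summing and dividing by $T$ proves the claim.
\end{proof}

\section{A counterexample}\label{s5}

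Let $p\ge2$ and $X=[-1,1]^p$. Give every agent the objective $G_i=[\varphi,\varphi+1]$, where
\[
\varphi(x)=\tfrac16\big(|s(x)|-x^{(1)}\big),\qquad s(x)=5x^{(1)}+x^{(2)}.
\]
The function $\varphi$ is convex and Lipschitz, and its gradient is locally constant off a hyperplane. It therefore meets the hypotheses of \cite{WZZH} under reading (W). Let the coordinates of the perturbations be independent and uniform on $\{\pm1\}$. Take any network satisfying Assumption \ref{A2} and any exponents $0\le\epsilon<\delta\le\frac12$. This includes all exponents allowed in \cite{WZZH}. Define the convex sets
\[
K(k)=\big\{x\in X:\ c(k)\le s(x)\le4c(k),\ \ s(x)+4|x^{(2)}|\le2\big\}.
\]
The set $K(1)$ contains a neighborhood of $(0.3,0,\dots,0)$.

\begin{theorem}\label{T3}
In this example, suppose that all $x_i(1)$ lie in $K(1)$. Then, on every sample path, every $x_i(k)$ is at distance at least $\frac12$ from every Pareto optimal point.
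\end{theorem}

\begin{proof}
The Pareto optimal points are the minimizers of $\varphi$ on $X$. Since $6\varphi=|s|-s/5+x^{(2)}/5$, these are the points of $X$ with $s(x)=0$ and $x^{(2)}=-1$. Points of $K(k)$ have $|x^{(2)}|\le\frac12$, so it suffices to show by induction that all $x_i(k)$ lie in $K(k)$.

Assume this at time $k$. Then $\xi=\xi_i(k)\in K(k)$ by convexity. Write $s=s(\xi)$, $c=c(k)$ and $\Delta=\Delta_i(k)$. The number $s(\Delta)$ has sign $\Delta^{(1)}$ and modulus at least $4$. As $0<s\le4c$,
\[
|s+cs(\Delta)|-|s-cs(\Delta)|=2s\Delta^{(1)},
\qquad\text{so}\qquad
d_i(k)=\frac{s-c}{6c}\,\Delta^{(1)}\Delta.
\]
Put $\sigma=\Delta^{(1)}\Delta^{(2)}$ and $t=\iota(k)(s-c)/(6c)\ge0$. The first two coordinates of $y=\xi-\iota(k)d_i(k)$ are $\xi^{(1)}-t$ and $\xi^{(2)}-\sigma t$. Since $1/k\le\iota(k)/c\le1$,
\[
s(y)=s-(5+\sigma)t=(1-\theta)s+\theta c,\qquad
\theta=\frac{(5+\sigma)\iota(k)}{6c}\in\Big[\frac2{3k},1\Big].
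\]
Using $c(k+1)/c=(1+1/k)^{-\delta}\ge1-\frac1{2k}$, we get
\[
c(k+1)\le c\le s(y)\le(4-3\theta)c\le4c(k+1).
\]
Moreover, $s(y)+4|y^{(2)}|\le(s-4t)+4(|\xi^{(2)}|+t)\le2$. Hence $|y^{(2)}|\le\frac12$ and $|y^{(1)}|=|s(y)-y^{(2)}|/5\le\frac25$. Projection onto the cube leaves these two coordinates unchanged, so $x_i(k+1)\in K(k+1)$.
\end{proof}

\begin{remark}
In the example, $d_i(k)$ vanishes whenever $s(\xi_i(k))=c(k)$, even far from the optimum, so the conclusion of Lemma \ref{cross} fails. A standard change of the algorithm restores it. Draw the $\Delta_i(k)$ independently and uniformly from the unit sphere, and replace $\Delta_i^-(k)$ by $p\Delta_i(k)$ in \eqref{diff}. For a convex $h$, let $h_c(x)$ be its average over the ball of radius $c$ about $x$. The identity $\nabla h_c(x)=(p/c)\,\E[h(x+c\Delta)\Delta]$ of \cite{FKM} shows, by symmetry, that the modified difference has mean $\nabla h_c(x)$. Since $h_c$ is convex and $|h_c-h|\le Cc$ on $X$, Lemma \ref{cross} follows. The differences remain bounded, so Theorems \ref{T1} and \ref{T2} hold for this modified algorithm without Assumption \ref{A1}(c), by the same proofs.
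\end{remark}

\section{Conclusion}\label{s6}

Convergence and the rate of the algorithm of \cite{WZZH} follow from a deterministic consensus bound, an approximate subgradient inequality, and two convergent martingale series. The proof covers sums of smooth convex functions and separable convex functions. For general piecewise linear convex objectives in dimension at least two, the algorithm can fail on every sample path.

\appendices
\section{Proof of Lemma \ref{cons}}

We use the classical contraction of the diameter under a stochastic matrix with a positive column; see \cite{LCLH} for a related use in distributed optimization.

All $x_i(k)$ and $\xi_i(k)$ lie in $X$, all $\lambda_i(k)$ lie in $[0,1]$, and $c(k)\le1$. Thus all function evaluations take place in a fixed closed ball $B\supset X$. If $\ell$ is a common Lipschitz constant of the $L_i$ and $R_i$ on $B$, then $\|d_i(k)\|\le A:=pM_1M_2\ell$. By \eqref{proj}, $\|x_i(k+1)-\xi_i(k)\|\le A\iota(k)$.

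Put $u_i(k)=(x_i(k),\lambda_i(k))$ and $D(k)=\max_{i,j}\|u_i(k)-u_j(k)\|$. Step $k$ averages the $u_j(k)$ and adds errors of norm at most $A\iota(k)$. Averaging does not increase the largest error, and $\iota$ decreases. So, with $\Psi=W(k+\kappa-1)\cdots W(k)$,
\[
\Big\|u_i(k+\kappa)-\sum_j\Psi_{ij}u_j(k)\Big\|\le\kappa A\iota(k).
\]
The path that waits at agent $1$, crosses the edge $(1,i)$ when it appears, and then waits at $i$ shows that $\Psi_{i1}\ge\rho:=\eta^\kappa$. Hence $\sum_j\Psi_{ij}u_j(k)=\rho u_1(k)+(1-\rho)a_i$, where $a_i$ lies in the convex hull of the $u_j(k)$. The first term is the same for all $i$, so
\[
D(k+\kappa)\le(1-\rho)D(k)+2\kappa A\iota(k).
\]
Choose $k_0$ such that $\iota(k+\kappa)\ge(1-\rho/2)\iota(k)$ for $k\ge k_0$. Since $X\times[0,1]$ is bounded, there is a deterministic $C_0\ge4\kappa A/\rho$ with $D(k)\le C_0\iota(k)$ for $k<k_0+\kappa$. This bound extends to all $k$ by induction, because for $k\ge k_0$ it implies
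\[
D(k+\kappa)\le(1-\rho/2)C_0\iota(k)\le C_0\iota(k+\kappa).
\]
Finally, $\xi_i(k)$ is a convex combination of the $x_j(k)$, and $\lambda^*=\frac1n\sum_j\lambda_j(k)$ by double stochasticity. Each of the three terms in the lemma is therefore at most $D(k)$.\qed

\section{Proof of Lemma \ref{cross}}

The function $f_i(\cdot,\lambda_i(k))$ is a combination, with coefficients in $[0,1]$, of the finitely many summands in Assumption \ref{A1}(c). By linearity it suffices to treat one summand $h$. Fix $x,z\in X$, write $c=c(k)$ and $\Delta=\Delta_i(k)$, and put
\[
d=\frac{h(x+c\Delta)-h(x-c\Delta)}{2c}\,\Delta^-.
\]
We must show that
\begin{equation}\label{goal}
\langle\E d,x-z\rangle\ge h(x)-h(z)-Cc.
\end{equation}

Suppose first that $\nabla h$ is locally Lipschitz, and hence Lipschitz on the ball $B$. As in \cite{Spall,CDP}, the mean value theorem gives $d=\langle\nabla h(x),\Delta\rangle\Delta^-+O(c)$. By Condition \ref{C1}(a), $\E[\Delta^{(r)}/\Delta^{(q)}]$ is $1$ for $r=q$ and $0$ otherwise. Thus $\E d=\nabla h(x)+O(c)$, and \eqref{goal} follows from the convexity of $h$ and the boundedness of $X$.

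Suppose next that $h(x)=\psi(x^{(r)})$. For $q\ne r$, Condition \ref{C1}(a) gives $\E d^{(q)}=0$. The remaining coordinate $b=d^{(r)}$ is the slope of the chord of $\psi$ between the points $x^{(r)}\pm c\Delta^{(r)}$. The convex function $t\mapsto\psi(t)-bt$ takes equal values at these points, so it attains its minimum over $\R$ at some $t_0$ between them. Since $\psi$ is Lipschitz on bounded sets, $b$ is bounded and $|t_0-x^{(r)}|\le M_1c$, we have
\[
\psi(z^{(r)})-bz^{(r)}\ge\psi(t_0)-bt_0\ge\psi(x^{(r)})-bx^{(r)}-Cc.
\]
Taking expectations of the two outer expressions gives \eqref{goal}.\qed

\end{document}
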